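\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}

\title{Hindsight Credit Assignment Makes Policy Gradient\\ Variance Polylogarithmic in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hindsight Credit Assignment (HCA) is meant to help over long horizons, but its existing variance guarantees concern a single decision. We determine how its variance over a whole episode grows with the horizon $H$. Suppose the chain induced by a stationary policy has transition density at most $d$ with respect to some probability measure. The state space may be continuous and no mixing is required. Given exact hindsight probabilities, the $\delta$HCA policy gradient has variance $\mathrm{poly}(d)\log^2H$ with any value function estimate whose Bellman residuals are on the scale of the rewards. The Monte-Carlo gradient can have variance of order $H$ with every such estimate. With no value function at all the bound is $\mathrm{poly}(d)(\log H/\log\log H)^2$, and this dependence on $H$ is optimal. If the transition kernel has rank $d$, the latter bound improves to $\mathrm{poly}(d)$.
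\end{abstract}

\section{Policy Gradient Estimation}

Consider an episode $S_0,A_0,R_1,\dots,S_H$ with $H\ge16$, a standard Borel state space and finitely many actions. The dynamics and the policy $\pi_\theta$ do not depend on time. The law of $R_{t+1}$ given $(S_t,A_t,S_{t+1})$ may depend on $t$, and we normalize so that $\sum_t\|R_t\|_\infty\le1$, with suprema over all transitions. This covers terminal, average and normalized discounted rewards. We assume that the score $\psi(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ has Euclidean norm at most $1$. Write $\psi_t=\psi(S_t,A_t)$ and $\F_t=\sigma(S_0,A_0,R_1,\dots,S_t)$. The gradient of the expected return $J$ is $\nabla J=\sum_{t\le u}\E[\psi_tR_{u+1}]$.

A \emph{critic} is a sequence of bounded functions $\hat V_t$ with $\hat V_H=0$. Its TD errors, Bellman residuals and total residual are
\[
\delta_t=R_{t+1}+\hat V_{t+1}(S_{t+1})-\hat V_t(S_t),\qquad \beta_t(s)=\E[\delta_t|S_t=s],\qquad \beta=\sum_{t<H}\|\beta_t\|_\infty .
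\]
The exact value function has $\beta=0$, and the zero critic has $\beta\le1$. The Monte-Carlo (MC) gradient with baseline $\hat V$ is
\[
\hat g^{MC}=\sum_{u<H}\Big(\psi_u+\sum_{t<u}\psi_t\Big)\delta_u .
\]
It is unbiased for every critic. However, each TD error is multiplied by a martingale with $u+1$ steps, so the variance can be of order $H$ even when there is only one reward.

\section{Hindsight Credit Assignment}

\citet{HCA} proposed to credit actions according to the hindsight probabilities
\[
p_k(a|s,s')=\P(A_t=a\,|\,S_t=s,S_{t+k}=s').
\]
\citet{Young} applied these to TD errors, obtaining the $\delta$HCA advantage estimator. Run to the end of the episode, it is
\[
\hat{\mathcal A}_t(a)=\frac{\one(A_t=a)}{\pi(a|S_t)}\delta_t+\sum_{k=1}^{H-1-t}\frac{p_k(a|S_t,S_{t+k})}{\pi(a|S_t)}\delta_{t+k}.
\]
The associated gradient $\sum_t\sum_a\hat{\mathcal A}_t(a)\nabla_\theta\pi(a|S_t)$ can be written as
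\begin{equation}\label{eq:g}
\hat g^{\delta HCA}=\sum_{u<H}(\psi_u+W_u)\delta_u,\qquad
W_u=\sum_{t<u}\sum_ap_{u-t}(a|S_t,S_u)\psi(S_t,a)=\sum_{t<u}\E[\psi_t|\F_t,S_u].
\end{equation}
We call $W_u$ the \emph{hindsight weight}. By the Markov property $\E[W_u\delta_u]=\sum_{t<u}\E[\psi_t\delta_u]$, so this estimator is also unbiased for every critic \citep[Theorem 1]{Young}. With the zero critic it is a form of state-conditional HCA.

Young proved that $\hat{\mathcal A}_t(a)$ has no more variance than its MC counterpart when the critic is exact. He also pointed out that an exact critic makes hindsight unnecessary, and gave an example in which HCA without a critic increases the variance. \citet{COCOA} order the variances of several hindsight estimators for a single decision and a single reward. They further show that HCA reduces to MC when the final state reveals every action. None of these results says whether hindsight changes the growth of the variance with $H$.

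Related guarantees leave this question open too. \citet{KU} use the weight $\E[\sum_{t\le u}\psi_t|S_u,A_u]$ in an efficient gradient estimator, with a variance bound polynomial in $H$. \citet{CR} bound the error of tabular TD advantage estimates by a trajectory crossing time, which can be as long as the horizon. \citet{OC} bounds the sensitivity of a finite chain with no mixing assumption, but only for its stationary distribution and in terms of the number of states.

\section{The $\delta$ Hindsight Credit Assignment Gradient has Polylogarithmic Variance}

Let $P$ be the state transition kernel under $\pi$. Our one structural assumption is that, for some probability measure $\nu$ and some $d\ge2$,
\begin{equation}\label{eq:dom}
P(s,\cdot)\le d\,\nu\quad\text{for all }s.
\end{equation}
This is a single-policy version of pushforward coverability \citep{AFK}. It holds for every problem with $d$ states, and for arbitrary dynamics on a bounded Euclidean domain as long as the noise gives the next state a bounded density. It allows absorbing states, periodicity and arbitrarily slow mixing.

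It also holds when $P$ has \emph{rank at most $d$}, meaning that the measures $P(s,\cdot)$ span at most $d$ dimensions, as in low-rank and block MDPs. Indeed, choose a basis of maximal volume from the closure of these measures. By Cramer's rule each $P(s,\cdot)$ has coefficients in $[-1,1]$, so we may take $\nu$ to be the average of the basis.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $P$ on $L^2(\nu)$, padded with zeros if necessary, and define
\[
D=\min_{r:\ \sigma_r\le1/2}\Big(r+\frac{\log H}{\log(1/\sigma_r)}\Big).
\]
Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line. By \eqref{eq:dom}, $\sum_r\sigma_r^2\le d$, so $\sigma_r\le\sqrt{d/r}$. Taking $r=\lceil4d\sqrt{\log H}\rceil$ gives $D\le Cd\log H/\log\log H$. If $P$ has rank at most $d$ then $D\le d+1$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:dom}. For every critic,
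\[
\E\|\hat g^{\delta HCA}\|^2\le Cd^{18}(1+\beta)^2\log^2H .
\]
For the zero critic,
\[
\E\|\hat g^{\delta HCA}\|^2\le Cd^{16}D^2\le Cd^{18}\Big(\frac{\log H}{\log\log H}\Big)^2 .
\]
In particular, if $P$ has rank at most $d$, the zero critic gives $\E\|\hat g^{\delta HCA}\|^2\le Cd^{18}$ for every $H$.
\end{theorem}

The bounds do not involve the number of states, actions or parameters. They follow from a statement about the hindsight weights alone. We write $\|X\|_2=(\E X^2)^{1/2}$.

\begin{theorem}\label{thm:weights}
Assume \eqref{eq:dom}. Let $\psi$ be any scalar function with $|\psi|\le1$ and $\sum_a\pi(a|s)\psi(s,a)=0$.
\begin{enumerate}
\item[(a)] For $u\le H$ and $|f|\le1$, both $\|W_u\|_2$ and $\big\|\sum_{t<u}\E[\psi_tf(S_u)|\F_t]\big\|_2$ are at most $Cd^8D$.
\item[(b)] Let $a_0,\dots,a_H$ be nonnegative functions with $\E[\sum_{v=u}^Ha_v(S_v)|S_u=s]\le1$ for all $u,s$. Then $\sum_{u\le H}\E[a_u(S_u)W_u^2]\le Cd^{18}\log^2H$.
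\end{enumerate}
\end{theorem}

Since $\E[W_u|S_u]$ is the score of the law of $S_u$, part (a) also bounds the Fisher information about $\theta$ in the state at any time up to $H$.

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:main}, given Theorem~\ref{thm:weights})]
First let $\psi$ be scalar. For the zero critic, apply the triangle inequality to \eqref{eq:g} and use part (a).

For a general critic put $R'_{u+1}=R_{u+1}-\beta_u(S_u)$ and $\delta'_u=\delta_u-\beta_u(S_u)$. Then $\sum_u\|R'_u\|_\infty\le1+\beta$, and $\hat V$ is the exact value function for the rewards $R'$. Hence the $\delta'_u$ are martingale differences, and
\[
\E\Big[\sum_{v\ge u}\delta_v'^2\Big|S_u\Big]=\Var\Big(\sum_{v\ge u}R'_{v+1}\Big|S_u\Big)\le(1+\beta)^2 .
\]
With $g_u=\E[\psi_u\delta'_u|\F_u]$ we have
\[
\hat g^{\delta HCA}=\sum_u(\psi_u+W_u)\beta_u(S_u)+\sum_uW_u\delta'_u+\sum_u(\psi_u\delta'_u-g_u)+\sum_ug_u .
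\]
The first sum has norm at most $C\beta d^8D$ by (a). The second has orthogonal terms, so (b) with $a_u(s)=\E[\delta_u'^2|S_u=s]/(1+\beta)^2$ and $a_H=0$ bounds its norm by $C(1+\beta)d^9\log H$. The third also has orthogonal terms, and norm at most $1+\beta$. For the fourth, let $r_v(s)=\E[R'_{v+1}|S_v=s]$. Then
\[
\sum_ug_u=\sum_u\E[\psi_uR'_{u+1}|\F_u]+\sum_v\sum_{u<v}\E[\psi_ur_v(S_v)|\F_u],
\]
which has norm at most $C(1+\beta)d^8D$ by (a).

For vector scores we use the little Grothendieck inequality \citep[Section 5]{Pisier}. It states that a linear map $\mathcal T$ from bounded functions to a Hilbert space satisfies $\sum_i\|\mathcal Tf_i\|^2\le\frac\pi2\|\mathcal T\|^2\|\sum_if_i^2\|_\infty$. Let $\mathcal Tf$ be the estimator \eqref{eq:g} with scalar score $f(s,a)-\sum_{a'}\pi(a'|s)f(s,a')$. We have just bounded $\|\mathcal T\|$, and we take the $f_i$ to be the coordinates of $\psi$.
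\end{proof}

The next two sections prove Theorem~\ref{thm:weights}. We first show that the chain regenerates often, at one of at most $2d$ atoms, and reduce $W_u$ to the credit assigned at those atoms. Reversing the order of the excursions from an atom then turns this credit into a sum along an unconditioned renewal process, which we control through its generating function.

\section{Hindsight Weights Reduce to Credit at a Few Atoms}

We begin by showing that a state of bounded density reveals little about a sequence of martingale differences. Entropy bounds of a similar kind appear in \citet{Neyman}.

\begin{lemma}\label{lem:info}
Let $(\G_j)_{j\le N}$ be a filtration. Let $\xi_j$ be $\G_{j+1}$-measurable with $|\xi_j|\le1$ and $\E[\xi_j|\G_j]=0$, and suppose $\P(Y\in\cdot\,|\G_N)\le d\nu$. Then $U=\sum_{j<N}\E[\xi_j|\G_j,Y]^2$ satisfies $\E e^{U/12}\le d$.
\end{lemma}
\begin{proof}
Write $\E[\xi_j|\G_j,Y]=c_j(Y)$, where $c_j(y)$ is $\G_j$-measurable, and let $X=\sum_jc_j(Y)\xi_j$. For each fixed $y$, Hoeffding's lemma gives $\E\exp\sum_j(c_j(y)\xi_j-c_j(y)^2/2)\le1$. Integrating over $y$ and using the density bound gives $\E e^{X-U/2}\le d$. In the filtration enlarged by $Y$, Hoeffding's lemma applied to $-\frac12c_j(Y)(\xi_j-c_j(Y))$ gives $\E e^{-X/2+3U/8}\le1$. Combine the two by H\"older's inequality with weights $1/3$ and $2/3$.
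\end{proof}

This controls the sum of the squares of the terms of $W_u$, which by itself would still allow $W_u$ to be of order $\sqrt u$. To do better we must use the fact that $P$ does not change with time.

\begin{lemma}\label{lem:atoms}
There are integers $n\le2d$ and $d^3\le m\le Cd^3\log d$, probability measures $\nu_1,\dots,\nu_n\le2d\nu$, and functions $\alpha_i\ge0$ with $\sum_i\alpha_i=7/8$, such that
\[
P^m(s,\cdot)=\sum_{i=1}^n\alpha_i(s)\nu_i+Q(s,\cdot),\qquad Q\ge0 .
\]
\end{lemma}
\begin{proof}
Put $\eta=1/(96d)$ and $L=\lceil2048\,d\log d/\eta^2\rceil$, and define
\[
g(s)=\E\big[\|P^L(S_1,\cdot)-P^{L+1}(s,\cdot)\|_1^2\,\big|\,S_0=s\big].
\]
Start the chain from $\nu$. The measures $h_t=P^{L+1-t}(S_t,\cdot)$, $0\le t\le L$, form a martingale with $0\le\mathrm{KL}(h_t\|\nu)\le\log d$. Telescoping gives $\sum_{t<L}\E\,\mathrm{KL}(h_{t+1}\|h_t)\le\log d$. Apply Pinsker's inequality, and then the contraction $P^t$ to $h_{t+1}-h_t$, to get $\sum_{t<L}\nu P^tg\le2\log d$. Since $P^Lg\le d\,\nu P^tg$ for each $t<L$, we have $P^Lg\le\eta^2/1024$ everywhere.

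Call $s$ good if $g(s)\le\eta^2/32$. From any start, $S_L$ is good with probability at least $31/32$. For good $s$, the set
\[
B_s=\{s':\|P^L(s',\cdot)-P^{L+1}(s,\cdot)\|_1\le\eta\}
\]
has $P(s,B_s)\ge31/32$, and hence $\nu(B_s)\ge1/(2d)$. A maximal disjoint family $B_{s_1},\dots,B_{s_n}$ of these sets therefore has $n\le2d$. Let $E_i$ be the set of $s'$ for which $i$ is the first index with $\|P^L(s',\cdot)-P^{L+1}(s_i,\cdot)\|_1\le3\eta$. By maximality, $\bigcup_iE_i$ contains $B_s$ for every good $s$. So from any start it contains $S_{L+1}$ with probability at least $30/32$.

For $s'\in E_i$, the $\nu$-densities of $P^{L+1}(s',\cdot)$ and $P^{L+2}(s_i,\cdot)$ differ by at most $3\eta d=1/32$. Thus $P^{L+1}(s',\cdot)$ dominates $\mu_i=(P^{L+2}(s_i,\cdot)-\nu/32)_+$, which has mass at least $31/32$. With $m=2L+2$ we obtain $P^m(s,\cdot)\ge\sum_iP^{L+1}(s,E_i)\mu_i$, a measure of mass at least $29/32$. Normalize the $\mu_i$ and scale the coefficients down.
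\end{proof}

We now apply the splitting construction of \citet{Nummelin}, with the chain continued for all time. Fix an offset $t_0\in\{0,m\}$ and let \emph{round} $j$ run from $t_j=t_0+2mj$ to $t_{j+1}$. Call the times $t_j\le t<t_j+m$ \emph{scored}. Every time is scored for exactly one offset, so it suffices to bound sums over scored times. Put
\[
\xi_j=\frac1m\sum_{t_j\le t<t_j+m}\psi_t .
\]
Using $S_{t_j+m}$, $S_{t_{j+1}}$ and fresh randomness, attribute the second half of round $j$ to one of the $n+1$ terms of Lemma~\ref{lem:atoms}, in proportion to their densities. If it is term $i$, let $Z_{j+1}$ be the formal symbol $i$, called an \emph{atom}. If it is $Q$, let $Z_{j+1}=S_{t_{j+1}}$. Set $Z_0=S_{t_0}$.

Let $\Hh_j$ be generated by $Z_0,\dots,Z_j$ and the states and actions at scored times before $t_j$. Given $\Hh_j$, the state $S_{t_j}$ has law $\nu_i$ if $Z_j$ is the atom $i$, and equals $Z_j$ otherwise. So the law of the future given $\Hh_j$ depends only on $Z_j$. Moreover $\E[\xi_j|\Hh_j]=0$, and $Z_{j+1}$ is an atom with conditional probability exactly $7/8$.

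Visits to atoms cut the rounds into \emph{blocks}. Define
\[
\ell_j=\min\{r\ge1:Z_{j+r}\text{ is an atom}\},\qquad \bar\xi_j=\xi_j+\dots+\xi_{j+\ell_j-1},
\]
and, for an atom $x$ and $k\ge1$,
\[
\varepsilon^x_k=\E[\bar\xi_0\,|\,Z_0=x,\ Z_k=x].
\]
Here $Z_0=x$ refers to the chain started at that atom, and $\varepsilon_k^x=0$ if the return is impossible.

Fix $u$ with $t_0<u\le H$, as otherwise no time before $u$ is scored. Let $Y=S_u$ and let $N$ be the last round with $t_N<u$. Let $L_x$ be the last $j\le N$ with $Z_j=x$, and put
\[
\Xi_x=\sum_{j<L_x}\one(Z_j=x)\,|\varepsilon^x_{L_x-j}| .
\]
If there is no such visit, set $\Xi_x=\ell_{L_x}=0$. Finally, let
\[
\En=\sum_{t<t_N}\E[\psi_t|\F_t,Y]^2+\sum_{j<N}\E[\xi_j|\Hh_j,Y]^2+\sum_{j<N}\big(\P(Z_{j+1}\text{ is an atom}\,|\,\Hh_j,Y)-\tfrac78\big)^2 .
\]
Lemma~\ref{lem:info} applies to each of the three sums, so $\E e^{\En/36}\le d$.

We will twice use the following inequality of \citet{Garsia}. For finitely many $X_j\ge0$ and a monotone sequence of $\sigma$-fields,
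\begin{equation}\label{eq:garsia}
\Big\|\sum_j\E[X_j|\G_j]\Big\|_2\le2\Big\|\sum_jX_j\Big\|_2 .
\end{equation}
To see this, order the fields increasingly and let $\Sigma_j$ be the partial sums of the left-hand sum $\Sigma$. Then $\E\Sigma^2\le2\E\sum_jX_j\Sigma_j\le2\E[\Sigma\sum_jX_j]$. The same argument works conditionally on a field contained in every $\G_j$.

\begin{lemma}\label{lem:reduce}
Let $\Y$ be either $\sigma(Y)$ or the trivial field, and write $|X|_\Y=\E[X^2|\Y]^{1/2}$. Let $|f|\le1$ and $c_t=\E[\psi_tf(Y)|\F_t,\Y]$. Then
\[
\Big|\sum_{\text{scored }t<u}c_t\Big|_\Y\le Cm\,\Big|1+\En+\sum_x(\Xi_x+\ell_{L_x})\Big|_\Y .
\]
\end{lemma}
\begin{proof}
In this proof every expectation is also conditional on $\Y$. Let $c'_j=\E[\xi_jf(Y)|\Hh_j]$ for $j<N$. By Jensen's inequality, $\E\sum_{t<t_N}c_t^2$ and $\E\sum_{j<N}c_j'^2$ are at most $\E\En$.

\emph{From steps to rounds.} Round $N$ contributes at most $m$. For $j<N$ let $U_j$ be the sum of $c_t$ over the scored times of round $j$. Each $c_t$ is a function of $S_t$ and $\Y$, so $U_j$ is measurable for $\Hh_{j+1}\vee\Y$. Conditioning $c_t$ further on the fresh randomness of earlier rounds does not change it, so $\E[U_j|\Hh_j]=mc'_j$. By orthogonality,
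\[
\E\Big(\sum_{j<N}(U_j-mc'_j)\Big)^2\le\E\sum_{j<N}U_j^2\le m\,\E\En .
\]

\emph{From rounds to blocks.} Partition $\{0,\dots,N-1\}$ into blocks, counting the initial segment as one and truncating the last. Call $j$ bad if $Z_{j+1}$ has conditional probability less than $3/4$ of being an atom, given $\Hh_j\vee\Y$, and good otherwise. At most $64\En$ rounds are bad. Put
\[
y_j=|c'_j|\one(j\text{ good}),\qquad G_0=0,\qquad G_{j+1}=(G_j+y_j)\one(Z_{j+1}\text{ is not an atom}).
\]
At good rounds $\E[G_{j+1}^2|\Hh_j]\le(G_j^2+y_j^2)/2$, and at bad rounds $G_{j+1}\le G_j$. Telescoping gives $\E\sum_{j\text{ good}}G_j^2\le\E\sum_jy_j^2$. The sum over blocks of $(\sum_{\text{block}}y_j)^2$ equals $\sum_{j\text{ good}}(2G_jy_j+y_j^2)$, so its expectation is at most $3\E\En$. Since $|c_j'|\le1$, adding the bad rounds gives
\begin{equation}\label{eq:blocks}
\E\sum_{\text{blocks}}\Big(\sum_{j\in\text{block}}|c'_j|\Big)^2\le6\E\En+2\E(64\En)^2 .
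\end{equation}
Consider a block that starts at an atom in round $j$, and let $\bar\xi_j^N$ be $\bar\xi_j$ with the terms of index at least $N$ removed. The sum of $c'_i$ over this block has conditional mean $\E[\bar\xi^N_jf(Y)|\Hh_j]$ given $\Hh_j$. Its deviation from that mean is known when the next block starts, so the deviations of different blocks are orthogonal. Thus \eqref{eq:blocks} controls their sum, and it also controls the initial segment. It remains to bound, for each atom $x$,
\begin{equation}\label{eq:atomsum}
\sum_{j<N}\one(Z_j=x)\,\E[\bar\xi^N_jf(Y)|\Hh_j].
\end{equation}

\emph{From blocks to returns.} Let $j<l\le N$. On $\{Z_j=Z_l=x\}$ we have $\bar\xi_j^N=\bar\xi_j$, and this variable is determined by $\Hh_l$. Given $Z_l=x$, the state $Y$ and the event $\{L_x=l\}$ are jointly independent of $\Hh_l$. Hence on $\{L_x=l\}$ we may replace $\bar\xi^N_j$ by $\varepsilon^x_{l-j}$ without changing \eqref{eq:atomsum}. On $\{L_x=j\}$ we use $|\bar\xi^N_j|\le\ell_{L_x}$. Now \eqref{eq:garsia} bounds the norm of \eqref{eq:atomsum} by $2|\Xi_x+\ell_{L_x}|_\Y$.
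\end{proof}

\section{Each Atom Receives Little Credit}

For the next three lemmas start the chain at an atom $Z_0=x$. Let $T\in\{1,2,\dots,\infty\}$ be the first return time to $x$, and write $\ell=\ell_0$, $\bar\xi=\bar\xi_0$ and $\varepsilon_k=\varepsilon^x_k$. Then $|\bar\xi|\le\ell\le T$, and $\E\bar\xi=0$ by optional stopping. Put $\rho=e^{-1/H}$ and adopt the convention $z^\infty=0$. For a function $w$ of the first block define
\[
\phi_w(z)=\E[w\,(1-(\rho z)^T)],\qquad\phi=\phi_1 .
\]
On the closed unit disc, $\re\phi\ge1-\rho\ge1/(2H)$.

Blocks are usually short, but a rare block that matters to the future could be long. The first lemma limits this effect, and is the source of the factor $D$.

\begin{lemma}\label{lem:length}
There is $B$ with $1\le B\le CD\log^2d$ such that, for $|z|\le1$ and $k\in\{1,2\}$,
\[
\E[\ell^k\re(1-(\rho z)^T)]\le B^k\re\phi(z).
\]
\end{lemma}
\begin{proof}
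Put $\zeta=\rho z$ and $G(\lambda)=\E[\lambda^\ell\re(1-\zeta^T)]$, a power series with nonnegative coefficients. We will show that
\begin{equation}\label{eq:doubling}
\log\big(G(2)/G(1)\big)\le CD\log^2d .
\end{equation}
This bounds $\log\E2^\ell$ under the law reweighted by $\re(1-\zeta^T)$. Markov's inequality then bounds the first two moments of $\ell$ under that law, as required.

Let $K=P^mQ$ be the kernel of a round without regeneration. It maps $L^2(\nu)$ boundedly into bounded functions and $K1=1/8$, so its spectral radius on $L^2(\nu)$ is at most $1/8$. Let $r$ attain the minimum defining $D$, and put $\sigma=\max(\sigma_r,1/H)$. Write $P=P_0+P_1$, where $P_0$ has rank less than $r$ and $\|P_1\|\le\sigma$. Take $k_0=\lceil\log_2d\rceil+5\le m$ and $K_1=P_1^{k_0}P^{m-k_0}Q$. The kernel $P^{m-k_0}Q$ has density at most $d$, so $\|K_1\|\le d\sigma^{k_0}\le\sigma/16$. The remainder $K_0=K-K_1$ has rank at most $R=k_0r$ and norm at most $2d$.

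For $|\lambda|\le\Lambda=8/\sigma$ we have
\[
I-\lambda K=(I-M_\lambda)(I-\lambda K_1),\qquad M_\lambda=\lambda K_0(I-\lambda K_1)^{-1},
\]
where $M_\lambda$ has rank at most $R$ and norm at most $4d|\lambda|$. Let $\chi(\lambda)=\det(I-M_\lambda)$. Apply Cramer's rule on the span of the ranges of $M_\lambda$ and its adjoint. This shows that $\chi(\lambda)$ and $\chi(\lambda)(I-\lambda K)^{-1}$ are bounded by $2(1+4d|\lambda|)^{2R}$, so the latter extends holomorphically to $|\lambda|\le\Lambda$. Since $\chi(0)=1$ and $\chi$ has no zeros in $|\lambda|<8$, Harnack's inequality gives $d^{-CR}\le|\chi|\le d^{CR}$ on $|\lambda|\le2$.

Decomposing at the end of the first block,
\[
\E[\lambda^\ell\zeta^T]=\lambda\zeta\,\nu_x(I-\lambda\zeta K)^{-1}b_\zeta
\]
for a function $b_\zeta$ with $|b_\zeta|\le1$. The same formula, with $1$ in place of $\zeta$ and $7/8$ in place of $b_\zeta$, gives $\E\lambda^\ell$. Therefore $\chi(\lambda)\chi(\lambda\zeta)\chi(\lambda\bar\zeta)G(\lambda)$ is holomorphic on $|\lambda|\le\Lambda$. Let $M(t)$ be its maximum modulus on $|\lambda|=t$. Then $M(\Lambda)\le(d\Lambda)^{CR}$, while $M(t)$ is within a factor $d^{CR}$ of $G(t)$ for $t=1,2$. As $G(1)\ge1/(2H)$, Hadamard's three circles theorem gives
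\[
\log\frac{M(2)}{M(1)}\le\frac{\log2}{\log\Lambda}\log\frac{M(\Lambda)}{M(1)}\le C\Big(R\log d+\frac{\log H}{\log(1/\sigma)}\Big),
\]
which implies \eqref{eq:doubling}.
\end{proof}

Write $\|F\|_A$ for the sum of the absolute values of the Taylor coefficients of $F$. This norm is submultiplicative. The next lemma is what replaces a mixing assumption. The function $\phi$ can be as small as $1/H$ at resonant frequencies, and we show that $\phi_w$ is then small as well. The proof uses multiples of a resonant frequency, in the spirit of \citet{Halasz}, and bounds the length of a curve by counting crossings, as in \citet{Spijker}.

\begin{lemma}\label{lem:wiener}
$\|\phi_{\bar\xi}/\phi\|_A\le Cn^3B$, and $\|\phi_w/\phi\|_A\le Cn^3B^2$ for $w=\bar\xi^2$ and $w=\ell^2$.
\end{lemma}
\begin{proof}
Let $b=B$ for $w=\bar\xi$ and $b=B^2$ otherwise. Let $T'$ equal $T$ with probability $\rho^T$ and $\infty$ otherwise. Then $\phi_w(z)=\E[w(1-z^{T'})]$, and Lemma~\ref{lem:length} gives
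\begin{equation}\label{eq:weight}
\E[|w|\re(1-z^{T'})]\le b\re\phi(z),\qquad|z|\le1 .
\end{equation}

\emph{Counting zeros.} Let $q(z)$ be the $n\times n$ matrix with entries $\E[(\rho z)^{\ell_0}\one(Z_{\ell_0}=j)|Z_0=i]$. Let $\Delta=\det(I-q)$, and let $\Delta_0$ be the minor without row and column $x$. Let $\Delta_w$ be the determinant of $I-q$ with row $x$ replaced by the entries $\E[w(\one(j=x)-(\rho z)^\ell\one(Z_\ell=j))]$. Taking Schur complements gives $\phi=\Delta/\Delta_0$ and $\phi_w=\Delta_w/\Delta_0$ on $|z|\le1$.

Since $\E2^\ell=7/3$, the rows of $I-q$ have absolute sum at most $4$ on $|z|\le2$. All three determinants are therefore holomorphic and bounded by $C4^n$ there, and they have real coefficients. As $\Delta(0)=1$, some $z_0$ on the unit circle has $|\Delta(z_0)|\ge1$. We use the following fact.
\begin{quote}
$(*)$ If $F$ is holomorphic and bounded by $M$ on $1/2\le|z|\le2$, it has at most $C\log(M/|F(z_0)|)$ zeros on the unit circle.
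\end{quote}
This is Jensen's formula for $F(z_0e^{i\omega})$, after mapping the strip $|\mathrm{Im}\,\omega|<\log2$ conformally onto a disc.

Given $\gamma_0>0$, at least one $\gamma\in\{\gamma_0,2\gamma_0\}$ satisfies $\big||\phi(z_0)|^2-\gamma^2\big|\ge|\phi(z_0)|^2/2$. For that $\gamma$, the subset $\{|\phi|\le\gamma\}$ of the circle has fewer than $J_0$ components, where $J_0$ is an absolute integer multiple of $n$. Indeed, if $\gamma\ge2$ the subset is the whole circle. Otherwise apply $(*)$ to $\Delta(z)\Delta(1/z)-\gamma^2\Delta_0(z)\Delta_0(1/z)$, whose modulus at $z_0$ is at least $1/2$.

\emph{A pointwise bound.} Abbreviate $\phi_w[\omega]=\phi_w(e^{i\omega})$ and let $X_\omega=1-(e^{i\omega})^{T'}$. We have $X_{\omega+\eta}=X_\omega+X_\eta-X_\omega X_\eta$, $|X_{j\omega}|\le j|X_\omega|$ and $|X_\omega|^2\le2\re X_\omega$. In particular $|X_{j\omega}-jX_\omega|\le j(j-1)\re X_\omega$. With \eqref{eq:weight} and the Cauchy--Schwarz inequality, these give
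\begin{gather}
\big|\phi_w[j\omega]-j\phi_w[\omega]\big|\le bj^2|\phi[\omega]|,\qquad|\phi[j\omega]|\le j^2|\phi[\omega]|,\label{eq:mult}\\
|\phi[\omega-\eta]|\le4\max(|\phi[\omega]|,|\phi[\eta]|).\label{eq:diff}
\end{gather}
Fix $\omega$, and choose $\gamma$ as above for $\gamma_0=J_0^2|\phi[\omega]|$. The angles $\omega,2\omega,\dots,J_0\omega$ all lie in $\{|\phi|\le\gamma\}$, so two of them lie in the same component. By \eqref{eq:diff}, there are $1\le j<J_0$ and a real $\eta\equiv j\omega\pmod{2\pi}$ such that $|\phi[v|\eta|]|\le4\gamma$ for all $v\in[0,1]$.

Let $y=|\eta|T'$, with $y=\infty$ if $T'=\infty$. Averaging the real and imaginary parts of $\phi[v|\eta|]$ over $v$ gives
\[
\E\Big[1-\frac{\sin y}y+\frac{1-\cos y}y\Big]\le8\gamma .
\]
The integrand is at least $\min(1,y)/7$, so $\E[1-e^{-y}]\le56\gamma$. Since $|X_\eta|\le4(1-e^{-y})$, inequality \eqref{eq:weight} at $z=e^{-|\eta|}$ yields $|\phi_w[j\omega]|=|\phi_w[\eta]|\le Cb\gamma$. By \eqref{eq:mult}, $|\phi_w[\omega]|\le CbJ_0^2|\phi[\omega]|$. Thus $F=\phi_w/\phi=\Delta_w/\Delta$ is bounded on the circle by $M=Cbn^2\ge1$.

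\emph{Summing the coefficients.} For $v\in[-M,M]$, the solutions of $\re F=v$ on the circle are zeros of
\[
\tfrac12\big(\Delta_w(z)\Delta(1/z)+\Delta_w(1/z)\Delta(z)\big)-v\Delta(z)\Delta(1/z).
\]
By $(*)$ there are at most $Cn+C\log(2M/|\re F(z_0)-v|)$ of them. Integrating over $v$ shows that $\re F$ has total variation at most $CnM$ on the circle. The same argument applies to $\mathrm{Im}\,F$. Hardy's inequality \citep[Chapter 3]{Duren}, applied to $F'$, states that
\[
\|F\|_A\le|F(0)|+\frac12\int_0^{2\pi}|F'(e^{i\omega})|\,d\omega .
\]
Hence $\|F\|_A\le CnM$.
\end{proof}

Let $\tau_0=0$ and let $\tau_1,\tau_2,\dots$ be the successive return times to $x$. Lemma~\ref{lem:wiener} bounds the mean of the following sum. We now show that it also bounds the second moment.

\begin{lemma}\label{lem:second}
The sum $\Xi^*=\sum_{i\ge1}\one(\tau_i\le H)|\varepsilon_{\tau_i}|$ satisfies $\|\Xi^*\|_2\le Cn^3B$.
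\end{lemma}
\begin{proof}
For $k\ge1$ let
\[
u_k=\P(Z_k=x),\qquad\kappa_k=u_k\varepsilon_k,\qquad h_k=\sum_{i\ge1}\frac{\P(\tau_i=k)}i .
\]
Put $F_1=\phi_{\bar\xi}/\phi$ and $F_2=\phi_{\bar\xi^2}/\phi$. Since $\E\bar\xi=0$, the sequence $\tilde\kappa_k=\rho^k\kappa_k$ has generating function $-F_1$. The sequence $\tilde h_k=\rho^kh_k$ has generating function $-\log\phi$. By Lemma~\ref{lem:wiener} there is $\Gamma\le Cn^3B$ with $\|F_1\|_A\le\Gamma$ and $\|F_2\|_A\le\Gamma^2$.

For real $\lambda$, reweight the law of $T$ by $(1+\lambda\bar\xi)^2$. The function
\[
-\log\phi_{(1+\lambda\bar\xi)^2}=-\log\phi-\log(1+2\lambda F_1+\lambda^2F_2)
\]
has nonnegative coefficients in every positive degree, because they are the numbers $\tilde h_k$ of the reweighted law. Let $\lambda_0=1/(4\Gamma)$, and expand the last logarithm in powers of $\lambda$. At $\lambda=\lambda_0$ the norms of its terms sum to at most $-\log(1-9/16)<1$. So there are $e_k\ge0$ with $\sum_ke_k\le1$ such that, taking either sign of $\lambda$,
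\[
\tilde h_k-2\lambda|\tilde\kappa_k|+(\lambda/\lambda_0)^2e_k\ge0\qquad\text{for }0\le\lambda\le\lambda_0 .
\]
If $\kappa_k\ne0$, the choice $\lambda=\lambda_0\min(1,\lambda_0|\tilde\kappa_k|/e_k)$ gives $\tilde\kappa_k^2/\tilde h_k\le e_k/\lambda_0^2+|\tilde\kappa_k|/\lambda_0$. Since $\rho^k\ge1/e$ for $k\le H$, we obtain, with $0/0=0$,
\begin{equation}\label{eq:fisher}
\sum_{k\le H}|\kappa_k|\le C\Gamma,\qquad\sum_{k\le H}\frac{\kappa_k^2}{h_k}\le C\Gamma^2 .
\end{equation}

Let $g(k)=\one(k\le H)|\kappa_k|/h_k$ and $X_k=g(k)\sum_i\one(\tau_i=k)/i$. Let $\G_k$ be generated by the events $\{Z_l=x\}$ for $l\ge k$. The Markov property gives $\E[X_k|\G_k]=\one(Z_k=x)|\varepsilon_k|$ for $k\le H$. By \eqref{eq:garsia}, $\|\Xi^*\|_2\le2\|X\|_2$, where
\[
X=\sum_kX_k=\sum_{i\ge1}\frac{g(\tau_i)}i .
\]
Put $v_i=\Var(g(\tau_i))$. By \eqref{eq:fisher}, $\E X\le C\Gamma$ and $\sum_iv_i/i\le C\Gamma^2$.

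The variable $g(\tau_j)$ is a symmetric function of $j$ independent copies of $T$. By the Hoeffding decomposition, its conditional mean given the first $i$ of them has variance at most $(i/j)v_j$ \citep[cf.][]{DKS}. Its covariance with $g(\tau_i)$ is therefore at most $\sqrt{v_iv_j\,i/j}$ for $i\le j$. Hence
\[
\Var(X)\le\sum_{i,j}\frac{\sqrt{v_i/i}\,\sqrt{v_j/j}}{\max(i,j)}\le4\sum_i\frac{v_i}i\le C\Gamma^2,
\]
where we used $\sum_{i,j}y_iy_j/\max(i,j)\le4\sum_iy_i^2$ \citep[Theorem 341]{HLP}.
\end{proof}

We can now return to the original initial distribution and finish the proof.

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:weights})]
We add a superscript $u$ to show dependence on the final time. The main step is that, for weights as in (b) and every atom $x$,
\begin{equation}\label{eq:reverse}
\sum_u\E[a_u(S_u)(\Xi^u_x)^2]\le\E(\Xi^*)^2\le Cn^6B^2 .
\end{equation}
Condition on the round $j_0$ of the first visit to $x$, so that the visits occur at rounds $j_0+\tau_i$. Let $\bar a(l)=\E[\sum_ua_u(S_u)\one(L^u_x=l)\,|\,Z_l=x]$. This is the expected weight collected after time $t_l$ and up to the next visit, and it vanishes for $l>H$. The left side of \eqref{eq:reverse} becomes
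\[
\sum_{M\ge1}\E\Big[\bar a(j_0+\tau_M)\Big(\sum_{i=0}^{M-1}|\varepsilon_{\tau_M-\tau_i}|\Big)^2\Big].
\]
Reversing the order of the first $M$ return intervals preserves their law and their sum. So we may replace the inner sum by $\Xi^*_M$, the sum of the first $M$ terms of $\Xi^*$. Writing $(\Xi^*_M)^2$ as a sum of increments, we obtain
\[
\sum_{i\ge1}\E\Big[\big((\Xi^*_i)^2-(\Xi^*_{i-1})^2\big)\sum_{M\ge i}\bar a(j_0+\tau_M)\Big].
\]
Given $\tau_1,\dots,\tau_i$, the last sum has mean at most $1$ by the assumption on the weights. This proves the first inequality in \eqref{eq:reverse}, and Lemma~\ref{lem:second} gives the second.

For (a), take $a_u=1$ at the given $u$ and all other weights zero, to get $\|\Xi_x\|_2\le Cn^3B$. Next, given $j_0\le N$ and with $N'=N-j_0$, the mean of $\ell_{L_x}^2$ is
\[
\sum_{k=0}^{N'}u_k\,\E[\ell^2\one(T>N'-k)],\qquad u_0=1 .
\]
This is the coefficient of $z^{N'}$ in $(\phi_{\ell^2}/\phi)(z/\rho)/(1-z)$, so it is at most $e\|\phi_{\ell^2}/\phi\|_A\le Cn^3B^2$. Also $\|\En\|_2\le C\log d$. Apply Lemma~\ref{lem:reduce} to both offsets, using $\Y=\sigma(Y)$ and $f=1$ for $W_u$, and the trivial field for the other sum. Both norms are at most
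\[
Cmn^4B\le Cd^7D\log^3d\le Cd^8D .
\]

For (b), square Lemma~\ref{lem:reduce} with $\Y=\sigma(S_u)$ and $f=1$, multiply by $a_u(S_u)$, take expectations and sum over $u$. The terms $\Xi^u_x$ are controlled by \eqref{eq:reverse}. Let $X^u$ be either $\En^u$ or $\ell_{L^u_x}$. Since the latter is at most $\max_{j\le H}\ell_j$, in both cases $\E e^{X^u/36}\le CdH$. We have $a_u\le1$ and $\sum_u\E a_u(S_u)\le1$, so splitting at $X^u=C\log(dH)$ gives $\sum_u\E[a_u(S_u)(X^u)^2]\le C\log^2(dH)$. By the triangle inequality,
\[
\Big(\sum_u\E[a_u(S_u)W_u^2]\Big)^{1/2}\le Cm\big(n\log(dH)+n^4B\big)\le Cd^9\log H .\qedhere
\]
\end{proof}

\section{The Dependence on the Horizon is Optimal}

A single example shows both that the rate for the zero critic cannot be improved and that no critic gives the MC gradient a comparable guarantee. It is a time-homogeneous version of the tribes construction used for the coin problem \citep{BV}.

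\begin{theorem}\label{thm:lower}
For every sufficiently large $H$ there is a problem satisfying \eqref{eq:dom} with $d=3$ in which:
\begin{enumerate}
\item[(a)] every unbiased gradient estimator that vanishes on episodes without reward has variance at least $c(\log H/\log\log H)^2$;
\item[(b)] for every critic, $\Var(\hat g^{\delta HCA})\ge c(\log H/\log\log H)^2$ and $\Var(\hat g^{MC})\ge cH$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k$ be the largest integer with $(H-k)(2k)^{-k}\ge1/4$, so that $k\sim\log H/\log\log H$. Assume $k\ge3$, and choose $p\le1/(2k)$ with $(H-k)p^k=1/4$.

The states are $0,\dots,k$, with $S_0=0$ and $k$ absorbing. There are two actions, with $\pi_\theta(1|s)=1/(1+e^{-\theta})$ and $\theta=0$. From $j<k$, action $1$ leads to $j+1$ with probability $2p$. In all other cases the chain moves from $j$ to $0$. Give $\nu$ mass $1/3$ at each of $0$ and $k$, and spread the rest uniformly over the other states. Then \eqref{eq:dom} holds with $d=3$. The only reward is $R_H$, which is an independent fair bit on $E=\{S_{H-1}=k\}$ and zero elsewhere.

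The event $E$ says that $H-1$ independent trials of success probability $p$ contain $k$ consecutive successes. Let $X$ count the windows of $k$ successes. Then $\E X=1/4$ and
\[
\E[X(X-1)]\le\frac14\Big(\frac14+\frac{2p}{1-p}\Big)\le\frac3{16},
\]
so $1/16\le\P(X=1)\le\P(E)\le1/4$. By Russo's formula, $p\,\partial_p\P(E)$ is the expected number of successes whose removal would destroy $E$. There are $k$ of these when $X=1$. Since $\partial_\theta p=p/2$, we get $\partial_\theta\P(E)\ge k/32$ and $\nabla J\ge k/64$.

An estimator as in (a) is nonzero with probability at most $1/8$. By the Cauchy--Schwarz inequality its second moment is at least $8(\nabla J)^2$, which proves (a).

For (b), condition on everything except the fair bit. In $\hat g^{\delta HCA}$ the bit has coefficient $(\psi_{H-1}+W_{H-1})\one_E$, whatever the critic. This coefficient has mean $\partial_\theta\P(E)$, so the variance is at least $\frac14(k/32)^2$. In $\hat g^{MC}$ the coefficient is $\one_E\sum_{t<H}\psi_t$. The $\psi_t$ are independent and uniform on $\{\pm1/2\}$, so their sum exceeds $c\sqrt H$ in modulus with probability at least $31/32$. As $\P(E)\ge1/16$, the variance is at least $cH$.
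\end{proof}

Part (a) covers every unbiased method that assigns credit by reweighting the observed rewards. For each fixed $d\ge3$, the best worst-case variance among such methods is thus $\Theta((\log H/\log\log H)^2)$, and HCA attains it. The example has rank at most $k+1$, so the bound for rank $d$ must also grow at least as fast as $d^2$.

\section{Conclusion}

We have shown that, under a bound on the transition density, hindsight reduces the worst-case variance of the policy gradient from linear to polylogarithmic in the horizon. The reduction needs neither mixing nor an accurate critic. Some assumption like \eqref{eq:dom} is necessary, since HCA equals MC on a deterministic tree \citep{COCOA}. Time homogeneity is also needed for our rates, since a time-varying chain on $w$ states can amplify the bias of a coin by a factor of order $(\log H)^{w-2}$ \citep{BV,Steinberger}.

The result has three limitations. The exponent of $d$ is large and we do not expect it to be tight, while $d$ itself can be exponential in the dimension of a continuous state. For a general critic our upper and lower bounds differ by $(\log\log H)^2$, and we have proved independence of the horizon at finite rank only for the zero critic. Finally, the hindsight probabilities are assumed exact, so our results describe what hindsight can achieve and leave aside the cost of learning it.

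\end{document}
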